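\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\title[A Short Proof for Stochastic Greedy MMV Algorithms]{A Short Convergence Proof for Stochastic Greedy Algorithms with Multiple Measurement Vectors}
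\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jointly sparse signals can be recovered from multiple measurement vectors (MMV) by greedy algorithms that evaluate one randomly chosen gradient per iteration. Qin et al.\ stated error bounds for two such algorithms, MStoIHT and MStoGradMP, and for their concatenated counterparts. In this paper, we give a short and self-contained proof of their main theorem, the linear convergence of MStoIHT, under the same hypotheses and with constants at least as good. The Pythagorean theorem bounds the error of an approximate projection by a seminorm, and it remains to measure one stochastic gradient step in that seminorm. The same two lemmas serve for the other three algorithms. The bound stated for MStoGradMP turns out to be false in general, and we prove a corrected version.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
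Many imaging and signal processing tasks call for recovering several signals that are built from the same few atoms of a dictionary $\cD$ \cite{cotter}. When the signals are arranged as the columns of a matrix $X$, this multiple measurement vectors (MMV) problem takes the form
\begin{equation}\label{eqn:model}
\min_{X\in\R^{n\times L}}F(X)=\frac1M\sum_{i=1}^Mf_i(X),\quad\mbox{s.t.}\quad X\mbox{ is $k$-row sparse},
\end{equation}
where each $f_i$ is the loss on one part of the data. The case $L=1$ is the single measurement vector (SMV) problem.

Greedy methods for the SMV problem include Iterative Hard Thresholding (IHT) \cite{BD}, CoSaMP \cite{NT} and Gradient Matching Pursuit (GradMP) \cite{NCT}. Nguyen, Needell and Woolf \cite{NNW} introduced the stochastic variants StoIHT and StoGradMP, which use one $f_i$ per gradient evaluation and tolerate approximate projections. Qin, Li, Needell, Ma, Grotheer, Huang and Durgin \cite{Qin} carried these over to \eqref{eqn:model}, both jointly (MStoIHT, MStoGradMP) and column by column (CStoIHT, CStoGradMP). Their main result \cite[Theorem~5.3]{Qin}, on which their other three theorems are modeled, says that the expected error of MStoIHT decays linearly down to a tolerance set by the gradients at the target.

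In this paper, we prove that result at full strength (Theorem~\ref{thm:main}) from two elementary lemmas. The first reduces the analysis of an approximate projection to one use of the Pythagorean theorem, and its output is a seminorm. The second estimates a gradient step in this seminorm. The CStoIHT theorem of \cite{Qin} then follows in a few lines, with a better rate, and the same lemmas control the support selection of the two matching pursuit algorithms. We do not prove the MStoGradMP bound of \cite{Qin} as printed, because it fails for three separate reasons. We give a counterexample for each, and prove a corrected bound.

\textbf{Organization.} Section~\ref{sec:pre} fixes the notation and hypotheses and compares our argument with earlier ones. Section~\ref{sec:algo} recalls the algorithms. Section~\ref{sec:conv} contains the proofs, and that of the main theorem is complete at the end of Section~\ref{sec:MStoIHT}. We conclude in Section~\ref{sec:con}. The counterexamples are in the Appendix.

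\section{Preliminaries}\label{sec:pre}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, and $\nabla f$ for the matrix of partial derivatives of $f$. The symbol $E_i$ denotes expectation over an index $i$ drawn from $\{1,\ldots,M\}$ with probabilities $p(i)>0$. We put $\tilde p=\min_iMp(i)$ and $\hat p=\max_iMp(i)$.

\subsection{Row Sparsity}
As in \cite{Qin}, $\cD$ is a finite set of atoms in $\R^n$ for which supports are unique. The atoms need not be orthogonal. For an index set $\Omega$, let $V_\Omega$ be the space of matrices whose columns lie in the span of the atoms indexed by $\Omega$, and let $\cP_\Omega$ be the orthogonal projection onto $V_\Omega$. The joint support $\supp X$ is the smallest $\Omega$ with $X\in V_\Omega$, and $X$ is \emph{$k$-row sparse} if $|\supp X|\le k$. We set
\[
\norm{Z}_{(s)}=\max_{|\Omega|\le s}\norm{\cP_\Omega Z}.
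\]

For $\eta\ge1$, let $\mathrm{approx}^r_k(B,\eta)$ be any rule that returns a set $\Gamma$ with $|\Gamma|\le k$ and
\begin{equation}\label{eqn:approx}
\norm{B-\cP_\Gamma B}\le\eta\norm{B-Y}\quad\mbox{for every $k$-row sparse }Y.
\end{equation}
The columnwise condition of \cite{Qin} implies \eqref{eqn:approx} upon squaring and summing over the columns. For the standard basis, keeping the $k$ rows of largest norm satisfies \eqref{eqn:approx} with $\eta=1$.

\subsection{Conditions on the Objective Function}
The following are the standing hypotheses of \cite[Section~3]{Qin}, stated at a sparsity level $s$.

\begin{assump}\label{assump}
Each $f_i$ is convex and differentiable. There are positive constants $\rho_s^-$ and $\rho_s^+(i)$ such that, whenever $X,Y\in V_\Omega$ and $|\Omega|\le s$,
\begin{gather}
F(Y)\ge F(X)+\ip{\nabla F(X)}{Y-X}+\tfrac12\rho_s^-\norm{Y-X}^2,\tag{RSC}\label{eqn:RSC}\\
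\norm{\nabla f_i(Y)-\nabla f_i(X)}\le\rho_s^+(i)\norm{Y-X}.\tag{RSS}\label{eqn:RSS}
\end{gather}
\end{assump}

Integrating \eqref{eqn:RSS} along the segment from $X$ to $Y$ gives
\begin{equation}\label{eqn:descent}
f_i(Y)\le f_i(X)+\ip{\nabla f_i(X)}{Y-X}+\tfrac12\rho_s^+(i)\norm{Y-X}^2.
\end{equation}
We use the constants
\[
\alpha_s=\max_i\frac{\rho_s^+(i)}{Mp(i)},\qquad
\rho_s^+=\max_i\rho_s^+(i),\qquad
\bar\rho_s^+=\frac1M\sum_{i=1}^M\rho_s^+(i).
\]
Comparing \eqref{eqn:RSC} with the average of \eqref{eqn:descent} shows that $\rho_s^-\le\bar\rho_s^+\le\min\{\alpha_s,\rho_s^+\}$.

\subsection{Related Work}
The simplest earlier proof of the main theorem that we know is the one in \cite[Sections~8.1--8.2]{NNW}, to which \cite{Qin} refers. It expands the projection inequality into a quadratic inequality $x^2-2ux-v\le0$ for the new error $x$, solves it, and then separates the noise inside $u$ and inside $v$. For CStoIHT the calculation is carried out again for second moments \cite[Lemma~5.4]{Qin}. Matching pursuit has its own chain of lemmas in \cite{NNW}, which is likewise redone in \cite[Lemmas~5.7--5.8]{Qin}.

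Lemma~\ref{lem:proj} below removes the quadratic inequality. Because its bound is a seminorm, the noise is separated by a single triangle inequality, which serves for first and second moments alike. For exact thresholding in the standard basis, the lemma is a classical step of Blumensath and Davies \cite{BD}; see \cite[Lemma~A.1]{CM} for a recent statement, and \cite{SL} for the sharp constant in that case. The two gradient estimates behind Lemma~\ref{lem:grad} are not new. They are those of \cite[Section~8.1]{NNW}, and rest on co-coercivity \cite[Theorem~2.1.5]{Nes} as used for stochastic gradient descent in \cite{NSW}. We prove them in full.

Approximate projections are also studied in \cite{GD,HIS,ZCY}, for least squares losses or for modified algorithms. In particular, \cite{HIS} uses one lemma for variants of both IHT and CoSaMP. Treating the estimation step of a pursuit method by function values, as we do in Section~\ref{sec:MStoGradMP}, is in the spirit of \cite{JTK}.

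\section{Stochastic Greedy Algorithms}\label{sec:algo}
Algorithms~\ref{alg:IHT} and \ref{alg:MP} are the MMV algorithms of \cite{Qin}, run without early stopping. They start there from $X^0=0$, while we allow any $k$-row sparse $X^0$. The indices $i_t$ are drawn independently.

\begin{algorithm}[ht]
\caption{MStoIHT}\label{alg:IHT}
\begin{algorithmic}
\For{$t=0,1,2,\ldots$}
\State Draw $i_t$ from $p$ and set $B^t=X^t-\frac{\gamma}{Mp(i_t)}\nabla f_{i_t}(X^t)$
\State $\Gamma^t=\mathrm{approx}_k^r(B^t,\eta)$ and $X^{t+1}=\cP_{\Gamma^t}B^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{MStoGradMP, with $\Lambda^0=\supp X^0$}\label{alg:MP}
\begin{algorithmic}
\For{$t=0,1,2,\ldots$}
\State Draw $i_t$ from $p$ and set $R^t=\nabla f_{i_t}(X^t)$
\State Identify: $\Gamma=\mathrm{approx}_{2k}^r(R^t,\eta_1)$ and $\widehat\Gamma=\Gamma\cup\Lambda^t$
\State Estimate: $B^t=\argmin\{F(X):X\in V_{\widehat\Gamma}\}$
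\State Prune: $\Lambda^{t+1}=\mathrm{approx}_k^r(B^t,\eta_2)$ and $X^{t+1}=\cP_{\Lambda^{t+1}}B^t$
\EndFor
\end{algorithmic}
\end{algorithm}

The concatenated algorithms CStoIHT and CStoGradMP are defined when $f_i(X)=\sum_{j=1}^Lg_{i,j}(X_{\cdot,j})$. They compute the $j$-th column by running the case $L=1$ of the algorithms above on $g_{1,j},\ldots,g_{M,j}$. The batched algorithms of \cite{Qin} are Algorithms~\ref{alg:IHT} and \ref{alg:MP} applied to batch averages of the $f_i$, so they need no separate analysis.

\section{Convergence Analysis}\label{sec:conv}
Throughout this section, $X^*$ is an arbitrary $k$-row sparse matrix. All four algorithms are analyzed through the function
\[
\Phi_{\Omega,\eta}(Z)=\norm{\cP_\Omega Z}+\sqrt{\norm{\cP_\Omega Z}^2+(\eta^2-1)\norm{Z}^2}.
\]
It is a seminorm, since the square root is the Euclidean norm of the pair $(\cP_\Omega Z,\sqrt{\eta^2-1}\,Z)$. For $|\Omega|\le s$, subadditivity of the square root gives
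\begin{equation}\label{eqn:Phi}
\Phi_{\Omega,\eta}(Z)\le2\norm{Z}_{(s)}+\sqrt{\eta^2-1}\,\norm{Z}.
\end{equation}

\begin{lemma}\label{lem:proj}
If $Y,Y'\in V_\Omega$ and $\norm{B-Y'}\le\eta\norm{B-Y}$, then
\[
\norm{Y'-Y}\le\Phi_{\Omega,\eta}(B-Y).
\]
\end{lemma}

\begin{proof}
The matrices $Z=B-Y$ and $Z'=B-Y'$ have the same component orthogonal to $V_\Omega$, so
\[
\norm{\cP_\Omega Z'}^2-\norm{\cP_\Omega Z}^2=\norm{Z'}^2-\norm{Z}^2\le(\eta^2-1)\norm{Z}^2.
\]
Now apply the triangle inequality to $Y'-Y=\cP_\Omega Z-\cP_\Omega Z'$.
\end{proof}

For a step size $\gamma>0$, define
\begin{equation}\label{eqn:ab}
\begin{gathered}
a=1-\gamma(2-\gamma\alpha_s)\rho_s^-,\qquad
b=1+\gamma^2\alpha_s\bar\rho_s^+-2\gamma\rho_s^-,\\
\lambda=\sqrt a+\sqrt{a+(\eta^2-1)b}.
\end{gathered}
\end{equation}
The square roots are real because $b\ge a\ge(1-\gamma\rho_s^-)^2$.

\begin{lemma}\label{lem:grad}
Let Assumption~\ref{assump} hold and let $0<\gamma\le2/\alpha_s$. For each $i$, let $\Omega_i$ be a set with $|\Omega_i|\le s$ and $X,X^*\in V_{\Omega_i}$, and put
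\[
Z_i=X-X^*-\frac{\gamma}{Mp(i)}\big(\nabla f_i(X)-\nabla f_i(X^*)\big).
\]
Then $E_i\,\Phi_{\Omega_i,\eta}(Z_i)^2\le\lambda^2\norm{X-X^*}^2$.
\end{lemma}

\begin{proof}
Write $H=X-X^*$, $\Delta_i=\nabla f_i(X)-\nabla f_i(X^*)$ and $G_i=\frac{\gamma}{Mp(i)}\Delta_i$, so that $Z_i=H-G_i$. For $U\in V_{\Omega_i}$, bound $f_i(X-U)$ and $f_i(X^*+U)$ from below by convexity and from above by \eqref{eqn:descent}:
\begin{align*}
f_i(X^*)+\ip{\nabla f_i(X^*)}{H-U}&\le f_i(X)-\ip{\nabla f_i(X)}{U}+\tfrac12\rho_s^+(i)\norm{U}^2,\\
f_i(X)-\ip{\nabla f_i(X)}{H-U}&\le f_i(X^*)+\ip{\nabla f_i(X^*)}{U}+\tfrac12\rho_s^+(i)\norm{U}^2.
\end{align*}
The sum of these reads $2\ip{\Delta_i}{U}-\rho_s^+(i)\norm{U}^2\le\ip{\Delta_i}{H}$. Taking $U=\cP_{\Omega_i}\Delta_i/\rho_s^+(i)$ gives $\norm{\cP_{\Omega_i}\Delta_i}^2\le\rho_s^+(i)\ip{\Delta_i}{H}$, and hence the first of the bounds
\[
\norm{\cP_{\Omega_i}G_i}^2\le\gamma\alpha_s\ip{G_i}{H},\quad
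E_i\norm{G_i}^2\le\gamma^2\alpha_s\bar\rho_s^+\norm{H}^2,\quad
E_i\ip{G_i}{H}\ge\gamma\rho_s^-\norm{H}^2.
\]
The second follows from \eqref{eqn:RSS}. For the third, note that $E_iG_i=\gamma(\nabla F(X)-\nabla F(X^*))$, and add \eqref{eqn:RSC} for the pairs $(X,X^*)$ and $(X^*,X)$. Since $\cP_{\Omega_i}H=H$, expanding the squares yields
\begin{align*}
E_i\norm{\cP_{\Omega_i}Z_i}^2&\le\norm{H}^2-(2-\gamma\alpha_s)E_i\ip{G_i}{H}\le a\norm{H}^2,\\
E_i\norm{Z_i}^2&=\norm{H}^2-2E_i\ip{G_i}{H}+E_i\norm{G_i}^2\le b\norm{H}^2.
\end{align*}
Minkowski's inequality for the two terms of $\Phi_{\Omega_i,\eta}(Z_i)$ finishes the proof.
\end{proof}

\subsection{MStoIHT}\label{sec:MStoIHT}
The main theorem is the composition of the two lemmas.

\begin{theorem}[MStoIHT]\label{thm:main}
Let Assumption~\ref{assump} hold with $s=3k$, let $\gamma>0$, and define
\begin{align*}
\kappa&=2\sqrt{1-\gamma(2-\gamma\alpha_{3k})\rho_{3k}^-}
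+\sqrt{(\eta^2-1)\big(1+\gamma^2\alpha_{3k}\bar\rho_{3k}^+-2\gamma\rho_{3k}^-\big)},\\
\sigma&=\frac{\gamma}{\tilde p}\Big(2E_i\norm{\nabla f_i(X^*)}_{(3k)}+\sqrt{\eta^2-1}\,E_i\norm{\nabla f_i(X^*)}\Big).
\end{align*}
If $\kappa<1$, then for every $t\ge0$ the iterates of Algorithm~\ref{alg:IHT} satisfy
\begin{equation}\label{eqn:main}
E\norm{X^{t+1}-X^*}\le\kappa^{t+1}\norm{X^0-X^*}+\frac{\sigma}{1-\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Note that $\lambda\le\kappa$, and that $\kappa<1$ forces $\gamma<2/\alpha_{3k}$. Condition on $i_0,\ldots,i_{t-1}$. For each value $i$ of $i_t$, the set $\Omega_i=\Gamma^t\cup\supp X^t\cup\supp X^*$ has at most $3k$ elements. With $Z_i$ as in Lemma~\ref{lem:grad} for $X=X^t$, condition \eqref{eqn:approx} and Lemma~\ref{lem:proj} give
\begin{equation}\label{eqn:step}
\norm{X^{t+1}-X^*}\le\Phi_{\Omega_i,\eta}(B^t-X^*)
\le\Phi_{\Omega_i,\eta}(Z_i)+\frac{\gamma}{\tilde p}\,\Phi_{\Omega_i,\eta}\big(\nabla f_i(X^*)\big).
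\end{equation}
On the right, the first term has mean at most $\lambda\norm{X^t-X^*}$ by Lemma~\ref{lem:grad}, and the second has mean at most $\sigma$ by \eqref{eqn:Phi}. Thus $E\norm{X^{t+1}-X^*}\le\lambda E\norm{X^t-X^*}+\sigma$, and \eqref{eqn:main} follows by iteration.
\end{proof}

\noindent\textbf{Remark.} The statement in \cite[Theorem~5.3]{Qin} has the same tolerance parameter $\sigma$. Its contraction coefficient has the sum $M\bar\rho_{3k}^+$ where ours has the mean $\bar\rho_{3k}^+$, as in \cite[Theorem~1]{NNW}, so Theorem~\ref{thm:main} implies it. The proof also allows $\kappa$ to be replaced by $\lambda$ in \eqref{eqn:main}. For $\eta=\gamma=1$, both equal $2(1-2\rho_{3k}^-+\alpha_{3k}\rho_{3k}^-)^{1/2}$.

\subsection{CStoIHT}
To combine columns, we work with the root mean square errors
\[
\delta_t=\big(E\norm{X^t-X^*}^2\big)^{1/2},\qquad
\delta_{t,j}=\big(E\norm{X^t_{\cdot,j}-X^*_{\cdot,j}}^2\big)^{1/2}.
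\]
We have $E\norm{X^t-X^*}\le\delta_t$ and $\delta_t^2=\sum_j\delta_{t,j}^2$. For $q,c_j\ge0$, the triangle inequality in $\R^L$ therefore shows that
\begin{equation}\label{eqn:concat}
\delta_{t+1,j}\le q\delta_{t,j}+c_j\ \mbox{ for all }j
\quad\Longrightarrow\quad
\delta_{t+1}\le q\delta_t+\Big(\sum_jc_j^2\Big)^{1/2}.
\end{equation}

\begin{theorem}[CStoIHT]\label{thm:CIHT}
For each $j$, let $g_{1,j},\ldots,g_{M,j}$ satisfy Assumption~\ref{assump} with $s=3k$, and let $a_j,b_j,\lambda_j$ be the corresponding numbers \eqref{eqn:ab}. Define
\begin{align*}
\widehat\kappa&=\max_j\sqrt{8a_j+4(\eta^2-1)b_j},\\
\sigma_j&=\frac{4\gamma^2}{\tilde p^2}E_i\Big(2\norm{\nabla g_{i,j}(X^*_{\cdot,j})}_{(3k)}^2+(\eta^2-1)\norm{\nabla g_{i,j}(X^*_{\cdot,j})}^2\Big).
\end{align*}
If $\widehat\kappa<1$, then the iterates of CStoIHT satisfy
\[
E\norm{X^{t+1}-X^*}\le\Big(\frac{\widehat\kappa}{\sqrt2}\Big)^{t+1}\norm{X^0-X^*}+\sqrt{\frac{\sum_j\sigma_j}{1-\widehat\kappa^2}}.
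\]
\end{theorem}

\begin{proof}
Since $a_j<1$, the step size condition of Lemma~\ref{lem:grad} holds in each column. By $(x+y)^2\le2x^2+2y^2$, we have $\lambda_j\le\widehat\kappa/\sqrt2$, and in column $j$ the last term of \eqref{eqn:step} has mean square at most $\sigma_j/2$. Taking root mean squares in \eqref{eqn:step} gives $\delta_{t+1,j}\le\lambda_j\delta_{t,j}+\sqrt{\sigma_j/2}$. Apply \eqref{eqn:concat}, iterate, and use $\sqrt2-\widehat\kappa\ge\sqrt{1-\widehat\kappa^2}$.
\end{proof}

\noindent\textbf{Remark.} This is \cite[Theorem~5.5]{Qin} with the rate divided by $\sqrt2$. (The set $\Omega$ in $\sigma_j$ is left unspecified there, and we take the maximum over $|\Omega|\le3k$, as for MStoIHT.) The factor $\sqrt2$ that separates the rates of CStoIHT and MStoIHT in \cite{Qin} is thus a loss in the estimates. The advantage of MStoIHT observed in the experiments of that paper needs a different explanation.

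\subsection{MStoGradMP}\label{sec:MStoGradMP}
After rescaling, the gradient $R^t$ is a perturbation of the $2k$-row sparse matrix $X^t-X^*$. The identification step is therefore one more instance of Lemmas~\ref{lem:proj} and \ref{lem:grad}. In this subsection $s=4k$, and we omit this subscript. Put
\[
K=\frac{\bar\rho^+}{\rho^-},\qquad
\nu=\max_i\norm{\nabla f_i(X^*)}_{(4k)},\qquad
\nu'=\sqrt{\eta_1^2-1}\,\max_i\norm{\nabla f_i(X^*)}.
\]

\begin{theorem}[MStoGradMP]\label{thm:MP}
Let Assumption~\ref{assump} hold with $s=4k$. Let $C=\sqrt{2K-1}$ if the atoms are mutually orthogonal, and $C=\sqrt{2K+2}$ otherwise. Define
\[
\kappa=C\eta_1(1+\eta_2)\sqrt{\hat p\,(1-\rho^-/\rho^+)},\qquad
\sigma=\frac{1+\eta_2}{\rho^-}(3\nu+\nu').
\]
Then Algorithm~\ref{alg:MP} satisfies $\delta_{t+1}\le\kappa\delta_t+\sigma$. In particular, if $\kappa<1$, then \eqref{eqn:main} holds with these constants.
\end{theorem}

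\begin{proof}
Condition on $i_0,\ldots,i_{t-1}$, and write $i=i_t$, $H=X^t-X^*$ and $\Omega_i=\widehat\Gamma\cup\supp X^*$, so that $|\Omega_i|\le4k$. Let $Y=\cP_{\widehat\Gamma}X^*$, $u=\norm{Y-X^*}$ and $v=\norm{B^t-Y}$. Then $\norm{B^t-X^*}^2=u^2+v^2$.

\emph{Identify.} Let $W=R^t/\rho^+$. Condition \eqref{eqn:approx} is invariant under scaling, so $\norm{W-\cP_\Gamma W}\le\eta_1\norm{W-H}$. Since $X^t-\cP_\Gamma W\in V_{\widehat\Gamma}$, Lemma~\ref{lem:proj} and \eqref{eqn:Phi} give
\begin{equation}\label{eqn:u}
u\le\norm{H-\cP_\Gamma W}\le\Phi_{\Omega_i,\eta_1}(H-W)\le\Phi_{\Omega_i,\eta_1}(Z_i)+\frac{2\nu+\nu'}{\rho^+},
\end{equation}
where $Z_i=H-(\nabla f_i(X^t)-\nabla f_i(X^*))/\rho^+$. This is the matrix of Lemma~\ref{lem:grad} for the uniform distribution and $\gamma=1/\rho^+$. For that choice $a=1-\rho^-/\rho^+$ and $b\le2a$, so $\lambda^2\le4a+2(\eta_1^2-1)b\le4\eta_1^2a$. As $p(i)\le\hat p/M$, we obtain
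\begin{equation}\label{eqn:Z}
E_i\,\Phi_{\Omega_i,\eta_1}(Z_i)^2\le4\eta_1^2\hat p\,(1-\rho^-/\rho^+)\norm{H}^2.
\end{equation}

\emph{Estimate.} The gradient $\nabla F(B^t)$ is orthogonal to $V_{\widehat\Gamma}$. Using \eqref{eqn:RSC} twice, and then the average of \eqref{eqn:descent}, we get
\begin{align*}
F(Y)&\ge F(B^t)+\tfrac12\rho^-v^2\ge F(X^*)+\ip{\nabla F(X^*)}{B^t-X^*}+\tfrac12\rho^-(u^2+2v^2),\\
F(Y)&\le F(X^*)+\ip{\nabla F(X^*)}{Y-X^*}+\tfrac12\bar\rho^+u^2.
\end{align*}
Since $\ip{\nabla F(X^*)}{Y-B^t}\le\nu v$, it follows that $v^2\le\frac{K-1}2u^2+\frac{\nu}{\rho^-}v$, and so
\begin{equation}\label{eqn:v}
v\le\sqrt{(K-1)/2}\;u+\nu/\rho^-.
\end{equation}

\emph{Prune.} By \eqref{eqn:approx}, $\norm{X^{t+1}-S}\le(1+\eta_2)\norm{B^t-S}$ for every $k$-row sparse $S$. The choice $S=X^*$ gives
\begin{equation}\label{eqn:prune}
\norm{X^{t+1}-X^*}\le(1+\eta_2)\sqrt{\theta u^2+v^2}
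\end{equation}
with $\theta=1$. If the atoms are orthogonal, then $Y$ is $k$-row sparse and $X^{t+1}\in V_{\widehat\Gamma}$. The choice $S=Y$ then gives $\norm{X^{t+1}-X^*}^2\le u^2+(1+\eta_2)^2v^2$, so \eqref{eqn:prune} holds with $\theta=1/4$.

In both cases $\theta+(K-1)/2=C^2/4$, and \eqref{eqn:v} and \eqref{eqn:prune} yield
\[
\norm{X^{t+1}-X^*}\le(1+\eta_2)\big(\tfrac12Cu+\nu/\rho^-\big).
\]
Insert \eqref{eqn:u}, use $C/2\le K\le\rho^+/\rho^-$ in the noise term, and take root mean squares with the help of \eqref{eqn:Z}.
\end{proof}

\noindent\textbf{Remark.} The constants stated in \cite[Theorem~2]{NNW} are
\begin{equation}\label{eqn:printed}
\begin{aligned}
\kappa_0&=(1+\eta_2)\sqrt{\frac{\alpha}{\rho^-}}\left(\sqrt{\hat p}\sqrt{\frac{\rho^+(2\eta_1^2-1)}{\rho^-\eta_1^2}-1}+\frac{\sqrt{\eta_1^2-1}}{\eta_1}\right),\\
\sigma_0&=\frac{1+\eta_2}{\rho^-\tilde p}\left(2\hat p\sqrt{\frac{\alpha}{\rho^-}}+3\right)\nu.
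\end{aligned}
\end{equation}
Those of \cite[Theorem~5.6]{Qin} are the same, except that the denominator $\rho^-\eta_1^2$ is printed as $\rho^-\eta_2^2$.

For orthogonal atoms and $\kappa_0<1$, our coefficient satisfies $\kappa\le\kappa_0$. To see this, put
\[
A=(1+\eta_2)\sqrt{\alpha/\rho^-},\qquad w=\sqrt{\hat p(\rho^+/\rho^--1)},\qquad z=\sqrt{1-\eta_1^{-2}}.
\]
Then $\kappa_0\ge A(w+z)$, while $C\le K\le\sqrt{\alpha\rho^+}/\rho^-$ gives $\kappa\le A\eta_1w$. From $\kappa_0<1$ we get $w^2+z^2<1$, that is, $w<1/\eta_1$. Hence $(\eta_1-1)w\le1-1/\eta_1\le z$, as required.

Moreover, $\sigma\le\sigma_0+(1+\eta_2)\nu'/\rho^-$. For orthogonal atoms we thus recover the bound with the constants \eqref{eqn:printed} whenever $\eta_1=1$ or all $\nabla f_i(X^*)$ vanish. The Appendix shows that the denominator must be corrected, that the term $\nu'$ cannot be dropped, and that $\kappa_0$ is not valid for general dictionaries.

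\subsection{CStoGradMP}
Theorem~\ref{thm:MP} already bounds the root mean square error, so the last algorithm needs no new estimate. The next result supplies explicit constants for a bound of the form stated in \cite[Theorem~5.9]{Qin}.

\begin{theorem}[CStoGradMP]\label{thm:CMP}
For each $j$, let $g_{1,j},\ldots,g_{M,j}$ satisfy Assumption~\ref{assump} with $s=4k$, and let $\kappa_j,\sigma_j$ be the constants of Theorem~\ref{thm:MP} for this column. If $\widetilde\kappa=\max_j\kappa_j<1$, then the iterates of CStoGradMP satisfy
\[
E\norm{X^{t+1}-X^*}\le\widetilde\kappa^{t+1}\norm{X^0-X^*}+\frac{(\sum_j\sigma_j^2)^{1/2}}{1-\widetilde\kappa}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:MP} to each column, use \eqref{eqn:concat}, and iterate.
\end{proof}

\section{Conclusions}\label{sec:con}
In this paper, we derived the linear convergence of MStoIHT from a Pythagorean bound for approximate projections and a standard estimate for one stochastic gradient step. The proof keeps the generality of \cite{Qin} in the dictionary, the sampling distribution, the step size and the projection accuracy. The same two lemmas give a better rate for CStoIHT and corrected guarantees for the matching pursuit algorithms. When all columns share their constants, the joint and concatenated algorithms obtain the same contraction coefficients from this analysis, so it leaves open how to quantify the benefit of a common support.

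\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
Each example below satisfies Assumption~\ref{assump} and violates \cite[Theorem~5.6]{Qin} as printed. The last two also violate \eqref{eqn:main} with the constants \eqref{eqn:printed}. In all three, $L=1$, $p$ is uniform and $\vx^0=0$. The first two use the standard basis. None of them is needed for the proofs above.

\subsection{The Denominator}
Let $M=1$, $k=2$, $\vx^*=(2,1,0,0,0)$, $\vw=(1,0,1,1,1)$ and
\[
F(\vx)=\tfrac12\norm{\vx-\vx^*}^2+\tfrac12\ip{\vw}{\vx-\vx^*}^2,
\]
so that $\rho^-=1$ and $\rho^+=5$. For $\eta_1=1$ and $\eta_2=\sqrt5$, both constants printed in \cite{Qin} vanish, which would force $\vx^1=\vx^*$. However, $-\nabla F(0)=(4,1,2,2,2)$. Hence $\widehat\Gamma=\{1,3,4,5\}$, and the second entry of $\vx^1$ is zero.

\subsection{The Tolerance Parameter}
This example uses the observation of \cite[Section~3]{HIS} that a heavy tail lets an approximate projection ignore the largest entry. Let $M=k=1$, $\epsilon=0.01$, $\vy=(1,\epsilon,\ldots,\epsilon)\in\R^n$, $F(\vx)=\frac12\norm{\vx-\vy}^2$, $\vx^*=\ve_1$ and $\eta_1=\eta_2=1.01$. Then $\rho^\pm=\alpha=1$, $\nu=2\epsilon$, $\kappa_0<0.57$ and $\sigma_0=0.201$. The claimed bound is therefore below $1/2$ for large $t$.

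Suppose that $\vx^t$ is supported in $\{2,3\}$. Projecting the gradient $\vx^t-\vy$ onto these two coordinates leaves a squared error of $1+(n-3)\epsilon^2$, and any two coordinates leave at least $(n-4)\epsilon^2$. For large $n$, the choice $\Gamma=\{2,3\}$ thus satisfies \eqref{eqn:approx}. With this choice and exact pruning at every step, all iterates are supported in $\{2,3\}$, and $\norm{\vx^t-\vx^*}\ge1$ for all $t$.

\subsection{Non-orthogonal Atoms}
Let $k=1$, $\eta_1=\eta_2=1$, and let $M$ be large. Take an orthonormal basis of $\R^{3M+1}$ consisting of $\ve_0$ and $\ve_j,\vg_j,\vh_j$ for $1\le j\le M$. Put
\[
\vx^*=\ve_0+\cdots+\ve_M,\qquad f_i(\vx)=\tfrac12\norm{\vx-\vx^*}^2-\tfrac12\ip{\ve_i}{\vx-\vx^*}^2.
\]
Then $\rho^+=\alpha=1$, $\rho^-=1-1/M$, $\sigma_0=0$ and $\kappa_0=2\sqrt M/(M-1)$. The claimed bound on $E\norm{\vx^1-\vx^*}$ is $\kappa_0\sqrt{M+1}$, which tends to $2$ as $M\to\infty$. Define
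\[
\vb_j=\vx^*-\tfrac43\ve_j+\tfrac13\vh_j,\qquad
\vc_j=\vx^*-\tfrac32\ve_j+\tfrac32\vh_j.
\]
The atoms are $\vx^*$ and $\vc_j,\ \vg_j,\ \vg_j+\epsilon\vb_j$ for $1\le j\le M$, where $\epsilon>0$ is sufficiently small in terms of $M$. They form a basis of $\R^{3M+1}$.

Suppose that the index $i$ is drawn, and let $\vr=-\nabla f_i(0)=\vx^*-\ve_i$. The plane spanned by the atoms $\vg_i$ and $\vg_i+\epsilon\vb_i$ is within $\norm{\vr-\vb_i}=\sqrt2/3$ of $\vr$. As $\epsilon\to0$, the span of any other pair of atoms tends to a plane orthogonal to $\vz=\ve_0-\ve_i-\vh_i$. The distance from $\vr$ to such a plane is at least $\ip{\vr}{\vz}/\norm{\vz}=1/\sqrt3>\sqrt2/3$. So the algorithm selects the first plane. The minimizer of $F$ on it is
\[
\frac{\ip{Q\vb_i}{\vx^*}}{\ip{Q\vb_i}{\vb_i}}\,\vb_i=\big(1+O(1/M)\big)\vb_i,
\qquad\mbox{where } Q=I-\frac1M\sum_{j=1}^M\ve_j\ve_j^T.
\]

Pruning selects the atom whose span is nearest to $\vb_i$. For $\vd\in\{\vx^*,\vc_1,\ldots,\vc_M\}$, the projection of $\vb_i$ onto $\R\vd$ is $(1+O(1/M))\vd$, so the distance is $\norm{\vb_i-\vd}+O(M^{-1/2})$. Here $\norm{\vb_i-\vd}^2$ equals $50/36$ for $\vd=\vc_i$ and is at least $68/36$ otherwise. The remaining atoms are nearly orthogonal to $\vb_i$, so their spans are at distance about $\sqrt M$. Therefore $\vx^1=(1+O(1/M))\vc_i$. Whichever index is drawn, $\norm{\vx^1-\vx^*}$ tends to $\norm{\vc_i-\vx^*}=3/\sqrt2>2$.

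\begin{thebibliography}{99}

\bibitem{BD}
T.~Blumensath and M.~E. Davies,
Iterative hard thresholding for compressed sensing,
\emph{Applied and Computational Harmonic Analysis}, \textbf{27} (2009), 265--274.

\bibitem{CM}
J.~Chen and A.~Maleki,
Instance optimal sparse recovery from nonlinear observations: A unified framework,
arXiv:2609.02120, 2026.

\bibitem{cotter}
S.~F. Cotter, B.~D. Rao, K.~Engan and K.~Kreutz-Delgado,
Sparse solutions to linear inverse problems with multiple measurement vectors,
\emph{IEEE Transactions on Signal Processing}, \textbf{53} (2005), 2477--2488.

\bibitem{GD}
M.~Golbabaee and M.~E. Davies,
Inexact gradient projection and fast data driven compressed sensing,
arXiv:1706.00092, 2017.

\bibitem{HIS}
C.~Hegde, P.~Indyk and L.~Schmidt,
Approximation algorithms for model-based compressive sensing,
\emph{IEEE Transactions on Information Theory}, \textbf{61} (2015), 5129--5147; arXiv:1406.1579.

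\bibitem{JTK}
P.~Jain, A.~Tewari and P.~Kar,
On iterative hard thresholding methods for high-dimensional M-estimation,
in \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{NSW}
D.~Needell, N.~Srebro and R.~Ward,
Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,
\emph{Mathematical Programming}, \textbf{155} (2016), 549--573.

\bibitem{NT}
D.~Needell and J.~A. Tropp,
CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,
\emph{Applied and Computational Harmonic Analysis}, \textbf{26} (2009), 301--321.

\bibitem{Nes}
Y.~Nesterov,
\emph{Introductory Lectures on Convex Optimization: A Basic Course},
Kluwer, 2004.

\bibitem{NCT}
N.~Nguyen, S.~Chin and T.~Tran,
A unified iterative greedy algorithm for sparsity-constrained optimization, 2012.

\bibitem{NNW}
N.~Nguyen, D.~Needell and T.~Woolf,
Linear convergence of stochastic iterative greedy algorithms with sparse constraints,
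\emph{IEEE Transactions on Information Theory}, \textbf{63} (2017), 6869--6895.
Statements and numbering are quoted from arXiv:1407.0088.

\bibitem{Qin}
J.~Qin, S.~Li, D.~Needell, A.~Ma, R.~Grotheer, C.~Huang and N.~Durgin,
Stochastic greedy algorithms for multiple measurement vectors,
\emph{Inverse Problems and Imaging}, \textbf{15} (2021), 79--107.
Statements and numbering are quoted from the revised version of arXiv:1711.01521.

\bibitem{SL}
J.~Shen and P.~Li,
A tight bound of hard thresholding,
arXiv:1605.01656, 2016.

\bibitem{ZCY}
B.~Zhou, F.~Chen and Y.~Ying,
Stochastic iterative hard thresholding for graph-structured sparsity optimization,
in \emph{International Conference on Machine Learning}, 2019; arXiv:1905.03652.

\end{thebibliography}
\end{document}
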